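# Convergent subgradient algorithms for split feasibility problems with equilibria exist exactly on boundedly weakly compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding an equilibrium on a closed convex set $C$ whose image under a bounded linear operator minimizes a convex function. Dong, Li, Kitkuan, Cho and Kumam treated it in Hilbert spaces for paramonotone, weakly upper semicontinuous bifunctions. First, we give a subgradient algorithm that converges strongly in an arbitrary Banach space whenever $C$ is boundedly weakly compact. It needs only locally bounded approximate subgradients, upper semicontinuity in norm, and a Minty solution of the split problem. Second, we show that the condition on $C$ is necessary. On every other closed convex set, no deterministic or randomized algorithm using local information converges, even weakly, on all solvable instances. Third, for deterministic algorithms and a Goldstein-type accuracy measure, a uniform bound on the number of queries exists exactly in superreflexive spaces, for bounded subgradients and a solution in a given ball. A version of our algorithm with constant storage achieves such a bound. In $\ell_q$, $2\le q<\infty$, its order $(r\delta)^{-q}$ is optimal for accuracies $0<\delta\le r\le 1/12$.

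**MSC:** 47J25; 65K15; 90C33; 46B10

**Keywords:** Split feasibility problem; Equilibria; Strong convergence; Weak compactness; Oracle complexity

## 1 Introduction and the problem statement

Let $X$ and $Y$ be real Banach spaces, $C\subseteq X$ a nonempty closed convex set, and $A:X\to Y$ a bounded linear operator.

The *split feasibility problem* of Censor and Elfving [2] asks for a point of $C$ that $A$ maps into a given convex set. For $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the *equilibrium problem* [1] asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We write $\mathrm{Sol}(EP)$ for its solution set. Yen, Muu and Huyen [28] combined the two problems as follows, where $g:Y\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

**Problem 1.1** Find $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$ and $Ax^*\in\operatorname{argmin}g$.

We denote its solution set by $S$, and its set of *Minty solutions* by
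$$M:=\{x\in C:\ f(y,x)\le0\ \text{for all }y\in C,\ \ Ax\in\operatorname{argmin}g\}.$$

The algorithm of [28] builds on the subgradient method of Santos and Scheimberg [24] and projects twice onto $C$ in each step. Dong et al. [9] proposed the iteration
$$y^k=x^k-\mu_kA^*(I-\operatorname{prox}_{\lambda g})Ax^k,\qquad x^{k+1}=a_kx^k+(1-a_k)P_C(y^k-\alpha_k\eta_k),\tag{1}$$
where $\eta_k$ is an approximate subgradient of $f(y^k,\cdot)$ at $y^k$. Their main result [9, Theorem 3.1] asserts strong convergence in Hilbert spaces under Assumptions (A1)–(A4) below. These include pseudomonotonicity with respect to the solutions, paramonotonicity and weak upper semicontinuity. An inertial method for a related paramonotone problem appears in [16].

Monotonicity has been replaced by a Minty condition in Konnov's combined relaxation methods [19] and in the Hilbert space methods of Dinh and Kim [8] and Deng, Hu and Fang [6]. The last two use a linesearch and joint weak continuity of $f$. Díaz Millán [7] obtains strong convergence for set-valued monotone operators in Hilbert spaces, given an oracle that approximates the Minty gap. In Banach spaces, methods such as [11, 17] impose uniform convexity and smoothness conditions on the norm or on a Bregman function.

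In this paper we determine the sets on which a convergence theorem of this kind can hold.

- If $C$ is boundedly weakly compact, a subgradient algorithm converges strongly to a point of $S$ (Theorem 3.1 and Corollary 3.1). We assume only locally bounded approximate subgradients, norm upper semicontinuity of $f(\cdot,y)$, and $M\ne\emptyset$. In a reflexive locally uniformly rotund space, each iteration uses one projection onto $C$, one subgradient and one proximal step, as in (1). It also solves two least-norm problems over polyhedra, whose numbers of constraints grow.
- If $C$ is not boundedly weakly compact, every algorithm using local information fails on some solvable instance satisfying (A1)–(A4) (Theorem 5.1). This holds for randomized algorithms, and even if weak convergence to an arbitrary solution is accepted. Taking $C=X$ gives a characterization of reflexivity.
- In superreflexive spaces, with subgradients bounded on bounded sets and $M\neq\emptyset$, polyhedra with at most four constraints suffice and give an explicit complexity bound (Theorem 4.1). This version converges strongly if also $f(\cdot,y)$ is weakly upper semicontinuous and $S\subseteq M$. For deterministic algorithms, no uniform bound exists outside superreflexive spaces, and ours has the optimal order in $\ell_q$, $2\le q<\infty$, in the range stated in Theorem 5.2.

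Several tools are borrowed. Least-norm points of outer approximations go back to Haugazeau [13]; see Combettes [4] and, for nested sets in Banach spaces, Tsukada [27] and Kimura and Takahashi [18]. Our auxiliary sequence is in the spirit of level methods [20]. Absorbing the constraint into the subgradient follows Cutkosky and Orabona [5]. The lower bounds use resisting oracles [22], James's triangular systems [14, 15], and the halving adversary of online learning [21]. The link between online learning and uniform convexity is developed in [25]. We know of no earlier characterization of weak compactness by the existence of a convergent algorithm.

Section 2 collects the tools and assumptions. Section 3 proves the general convergence theorem, and Sect. 4 treats the version with constant storage. Section 5 proves the converse results.

## 2 Preliminaries

**Definition 2.1**

(i) A closed convex set is *boundedly weakly compact* if its intersection with every closed ball is weakly compact.

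(ii) $X$ is *locally uniformly rotund* (LUR) if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$.

Closed convex subsets of reflexive spaces and order intervals in $L^1$ are boundedly weakly compact. An LUR space is strictly convex and has the *Kadec–Klee property*: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

**Lemma 2.1** ([26]) *A Banach space that is the closed linear span of a weakly compact set has an equivalent LUR norm.*

**Lemma 2.2** *Let $X$ be LUR and let $K\subseteq X$ be closed, convex and boundedly weakly compact. Let $D$ and $D_k$ be nonempty closed convex subsets of $K$.*

(i) *Each $u\in X$ has a unique nearest point $P_D(u)$ in $D$, and $P_D$ is norm continuous. We write $\pi(D):=P_D(0)$.*

(ii) *If $D_1\supseteq D_2\supseteq\cdots$ and $\{\pi(D_k)\}$ is bounded, then $\bigcap_kD_k\neq\emptyset$ and $\pi(D_k)\to\pi(\bigcap_kD_k)$.*

(iii) *For each $u\in X$ there is $\nu\in X^*$ with $\|\nu\|\le1$ and $\langle\nu,z-u\rangle\le-\operatorname{dist}(u,D)$ for all $z\in D$.*

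*Proof* Nearest points exist by weak compactness and are unique by strict convexity.

Suppose that a bounded sequence $\{v_n\}\subseteq K$ has all its weak cluster points in $D$ and that $\limsup\|v_n-u\|\le\operatorname{dist}(u,D)$. Every subsequence has a weakly convergent subsequence, whose limit must be $P_D(u)$. By the Kadec–Klee property, $v_n\to P_D(u)$.

For (i), apply this to $v_n=P_D(u_n)$ with $u_n\to u$. For (ii), apply it to $v_n=\pi(D_n)$, $u=0$ and $D=\bigcap_kD_k$; the weak cluster points exist and lie in every $D_k$. For (iii), take $\nu=0$ if $u\in D$. Otherwise separate $D$ from the open ball with centre $u$ and radius $\operatorname{dist}(u,D)$. □

The next lemma supplies a proximal step in any Banach space.

**Lemma 2.3** *For $v\in Y$ and $\tau>0$ there are $p\in Y$ and $w\in\partial g(p)$ with*
$$\tfrac12\|v-p\|^2+\tfrac12\|w\|^2-\langle w,v-p\rangle\le\tau.\tag{2}$$

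*Proof* Since $g$ has an affine minorant, $\Phi=g+\frac12\|\cdot-v\|^2$ is bounded below and has bounded sublevel sets. For $\mu>0$, Ekeland's principle [10] gives a point $p$ with $\Phi(p)\le\inf\Phi+1$ that minimizes $\Phi+\mu\|\cdot-p\|$. The sum rule gives $w\in\partial g(p)$ and $j\in Y^*$ with
$$\|j\|^2=\langle j,v-p\rangle=\|v-p\|^2,\qquad\|w-j\|\le\mu.$$
The left side of (2) is then at most $2\mu\|v-p\|+\mu^2/2$, which tends to $0$ with $\mu$. □

In a Hilbert space one can take $p=\operatorname{prox}_g(v)$ and $w=v-p$.

**Lemma 2.4** (James [14, 15])

(i) *If $C$ is not boundedly weakly compact, there are $\theta>0$, a bounded sequence $\{e_k\}\subseteq C$ and functionals $\phi_n$ with $\|\phi_n\|\le1$ such that*
$$\phi_n(e_k)\ge\theta\quad(n\le k),\qquad\phi_n(e_k)=0\quad(n>k).\tag{3}$$

(ii) *If $X$ is not superreflexive, there are arbitrarily long finite systems satisfying (3) with $\theta=3/4$, $\|e_k\|\le1$ and $\|\phi_n\|\le1$.*

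**Lemma 2.5** (Pisier [23]) *A superreflexive space has an equivalent norm such that, for some $q\ge2$ and $\kappa>0$ and all $x,y$,*
$$\Big\|\frac{x+y}2\Big\|^q+\kappa\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2.\tag{4}$$

In Hilbert spaces, (4) holds with $q=2$ and $\kappa=1$. In $\ell_q$ and $L^q$, $2\le q<\infty$, it holds with $\kappa=1$ by Clarkson's inequality [3].

A *subgradient selection* is a map $\eta:C\times(0,1]\to X^*$ such that
$$\langle\eta(y,\epsilon),z-y\rangle\le f(y,z)+\epsilon\qquad\text{for all }z\in C.$$
The assumptions of [9] are the following.

- (A1) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
- (A2) There is a subgradient selection that is bounded on $V\times(0,1]$ for each bounded $V\subseteq C$.
- (A3) If $x^*\in\mathrm{Sol}(EP)$ and $y\in C$, then $f(y,x^*)\le0$. Moreover, $f(x^*,y)=f(y,x^*)=0$ implies $y\in\mathrm{Sol}(EP)$.
- (A4) $f(\cdot,y)$ is weakly upper semicontinuous for each $y\in C$.

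In [9] the bound in (A2) is placed on the whole $\epsilon$-subdifferential relative to $C$. That set is invariant under adding normal vectors of $C$, so we place the bound on the selection used.

Our main theorem needs less.

- (B1) The selection $\eta$ is bounded on $V\times(0,1]$ for each norm compact $V\subseteq C$.
- (B2) $f(\cdot,y)$ is norm upper semicontinuous for each $y\in C$.
- (B3) $M\neq\emptyset$.

Assumptions (A1)–(A4) and $S\ne\emptyset$ imply (B1)–(B3) and $S\subseteq M$.

*Remark 2.1* Iteration (1) evaluates $f$ outside $C$, where (A1)–(A4) give no control, and it can fail for this reason. Let $X=Y=\mathbb R^2$, $A=I$ and $C=\mathbb R\times\{0\}$, and let $g$ be the indicator function of $\{x_1+x_2\ge0\}$. Put $f(x,y)=|y_1-1|-|x_1-1|$ for $x\in C$, and $f(x,\cdot)=0$ for $x\notin C$. Then (A1)–(A4) hold as stated here, and $S=\{(1,0)\}$.

Take $x^1=(-1,0)$, $a_k=1/2$, exact subgradients and $\mu_k=1$, which is the choice $\rho_k=2$ in [9]. Then $y^k\notin C$, $\eta_k=0$ and $x^{k+1}=\frac34x^k\to0\notin S$. Our algorithms evaluate $f$ only on $C$, and we use no result of [9].

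## 3 A new algorithm for Problem 1.1 and its convergence analysis

In this section $X$ is LUR and $K\supseteq C$ is a closed convex boundedly weakly compact set. In a reflexive space we take $K=X$. Corollary 3.1 removes the condition on the norm.

The algorithm runs in stages $m=1,2,\dots$ and maintains two points. The point $x^k$ approximates a solution. The point $z^k$ searches for a point that would show that $x^k$ is not an equilibrium. A stage ends when this search is exhausted.

**Algorithm 3.1** Choose $0<\delta_m\le r_m\le1$ and $R_m\ge\max\{1,\|\pi(K)\|\}$ with $r_m\to0$ and $R_m\to\infty$. Put
$$t_m=\frac{r_m}{R_m},\qquad\epsilon_m=\frac{t_m\delta_m}2.$$

*Step 0.* Set $m=1$ and $D_1=E_1=K$.

*Step $k\ge1$.* Compute
$$x^k=\pi(D_k),\qquad z^k=\pi(E_k),\qquad u^k=(1-t_m)x^k+t_mz^k,\qquad y^k=P_C(u^k).$$
Let $\nu^k$ be given by Lemma 2.2(iii) for $u^k$ and $C$, and put
$$\eta^k=\eta(y^k,\epsilon_m),\qquad\xi^k=\eta^k+(1+\|\eta^k\|)\nu^k.$$
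Take $p^k$ and $w^k\in\partial g(p^k)$ satisfying (2) with $v=Ax^k$ and $\tau=r_m^2$. Define
$$H_k=\{x:\langle\xi^k,x-u^k\rangle\le\epsilon_m\},\qquad G_k=\{x:\langle w^k,Ax-p^k\rangle\le0\},$$
$$F_k=\{z:\langle\xi^k,z-u^k\rangle\le-\delta_m\}.$$
Set $D_{k+1}=D_k\cap H_k\cap G_k$, and stop if this set is empty.

If $E_k\cap F_k$ contains a point of norm at most $R_m$, set $E_{k+1}=E_k\cap F_k$. Otherwise end the stage: set $E_{k+1}=K$ and increase $m$ by one.

*Remark 3.1* If $K=X$, then $D_k$ and $E_k$ are polyhedra and $C$ enters only through one projection and its normal $\nu^k$. In a Hilbert space, $\nu^k=(u^k-y^k)/\|u^k-y^k\|$ when $u^k\notin C$, and the two least-norm problems reduce to finite quadratic programs. If $K=C$, then $y^k=u^k$, but $C$ enters the least-norm problems. Neither $\|A\|$ nor a bound on the subgradients is needed.

Write $d_k=\|u^k-y^k\|$.

**Lemma 3.1** *Let iteration $k$ belong to stage $m$.*

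(i) *For all $z\in C$,*
$$\langle\xi^k,z-u^k\rangle\le\langle\eta^k,z-y^k\rangle-d_k\le f(y^k,z)+\epsilon_m-d_k.$$

(ii) *$M\subseteq H_k\cap G_k$.*

(iii) *If $x^{k+1}\in G_k$, then*
$$\max\{\|Ax^k-p^k\|,\|w^k\|\}\le2\big(r_m+\|A\|\|x^{k+1}-x^k\|\big).$$

(iv) *If $x^{k+1}\in H_k$, $z^{k+1}\in F_k$ and iteration $k+1$ also belongs to stage $m$, then*
$$\|\xi^k\|\,\|u^{k+1}-u^k\|\ge t_m\delta_m/2.$$

*Proof* (i) Add the inequalities
$$\langle\eta^k,z-u^k\rangle\le\langle\eta^k,z-y^k\rangle+\|\eta^k\|d_k,\qquad(1+\|\eta^k\|)\langle\nu^k,z-u^k\rangle\le-(1+\|\eta^k\|)d_k,$$
and use the definition of a subgradient selection.

(ii) Let $x^*\in M$. Part (i) gives $x^*\in H_k$. Also
$$g(p^k)\ge g(Ax^*)\ge g(p^k)+\langle w^k,Ax^*-p^k\rangle,$$
so $x^*\in G_k$.

(iii) Put $s=\|A\|\|x^{k+1}-x^k\|$. Since $x^{k+1}\in G_k$,
$$\langle w^k,Ax^k-p^k\rangle\le s\|w^k\|\le\tfrac14\|w^k\|^2+s^2.$$
By (2), $\frac12\|Ax^k-p^k\|^2+\frac14\|w^k\|^2\le r_m^2+s^2$.

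(iv) A convex combination of the two defining inequalities gives
$$\langle\xi^k,u^{k+1}-u^k\rangle\le(1-t_m)\epsilon_m-t_m\delta_m\le-t_m\delta_m/2.\qquad\square$$

**Theorem 3.1** *Let $X$ be LUR, and let $K\supseteq C$ be closed, convex and boundedly weakly compact. Under (B1) and (B2), exactly one of the following occurs in Algorithm 3.1:*

(a) *the algorithm stops;*

(b) *$\|x^k\|\to\infty$;*

(c) *$\{x^k\}$ converges strongly to a solution of Problem 1.1.*

*Under (B3), case (c) occurs. If also $S\subseteq M$, the limit is the unique point of least norm in $S$.*

*Proof* The norms $\|x^k\|$ are nondecreasing. If neither (a) nor (b) occurs, Lemma 2.2(ii) gives
$$x^k\to\bar x:=\pi\Big(\bigcap_kD_k\Big).$$
We show that $\bar x\in S$.

*Claim 1. Every stage is finite.* Suppose that stage $m$ never ends. Then the sets $E_k$ are eventually nested and $\|z^k\|\le R_m$. By Lemma 2.2, the sequences $\{z^k\}$, $\{u^k\}$ and $\{y^k\}$ converge strongly. By (B1), $\{\xi^k\}$ is bounded. Hence $\|\xi^k\|\|u^{k+1}-u^k\|\to0$, contrary to Lemma 3.1(iv).

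*Claim 2. $\bar x\in C$ and $y^k\to\bar x$.* During stage $m$,
$$\|u^k-x^k\|\le t_m(R_m+\|x^k\|)\le r_m(1+\|x^k\|).$$
By Claim 1, $m\to\infty$ as $k\to\infty$, so $u^k\to\bar x$. Therefore $y^k\to\bar y:=P_C(\bar x)$, $d_k\to\|\bar x-\bar y\|$, and $\{\eta^k\}$ is bounded.

Fix $z\in C$ and let $m$ be so large that $\|z\|\le R_m$. Since stage $m$ ends, it contains an index $k_m$ with $z\notin F_{k_m}$. Lemma 3.1(i) gives
$$-\delta_m<\langle\eta^{k_m},z-y^{k_m}\rangle-d_{k_m}\le f(y^{k_m},z)+\epsilon_m.\tag{5}$$
Take $z=\bar y$ in the first inequality and let $m\to\infty$. We obtain $0\le-\|\bar x-\bar y\|$, which proves the claim.

*Claim 3. $\bar x\in\mathrm{Sol}(EP)$.* For each $z\in C$, (5), Claim 2 and (B2) give
$$f(\bar x,z)\ge\limsup_{m\to\infty}f(y^{k_m},z)\ge0.$$

*Claim 4. $A\bar x\in\operatorname{argmin}g$.* By Lemma 3.1(iii), $p^k\to A\bar x$ and $w^k\to0$. For each $v\in Y$ we have $g(v)\ge g(p^k)+\langle w^k,v-p^k\rangle$. Lower semicontinuity gives $g(v)\ge g(A\bar x)$.

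Finally, Lemma 3.1(ii) gives $M\subseteq D_k$ for all $k$. Thus (B3) excludes (a) and (b). If $S\subseteq M$, then $\bar x\in S\subseteq\bigcap_kD_k$, and $\bar x$ is the unique point of least norm in the larger set. □

**Corollary 3.1** *Let $C$ be a boundedly weakly compact closed convex subset of an arbitrary Banach space. After passing to the closed linear span of $C$ and to an equivalent norm, Algorithm 3.1 with $K=C$ converges strongly to a solution of Problem 1.1 for all data satisfying (B1)–(B3). If $X$ is reflexive, one may instead renorm $X$ and take $K=X$.*

*Proof* The set $\{0\}\cup\bigcup_{n\ge1}n^{-2}\{x\in C:\|x\|\le n\}$ is weakly compact and has the same span as $C$. A reflexive space is spanned by its weakly compact unit ball. Apply Lemma 2.1 in either case. Restriction and renorming preserve $S$, $M$, (B1)–(B3) and strong convergence, so Theorem 3.1 applies. □

*Remark 3.2* The constrained problem [9, Problem 4.1] asks that $Ax^*$ minimize $g$ over a closed convex set $Q$. It is covered by adding the indicator function of $Q$ to $g$, provided the sum is proper. The proximal step is then taken for the sum.

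## 4 An algorithm with constant storage and its convergence analysis

In this section the norm of $X$ satisfies (4), so $X$ is uniformly convex, and $K=X$. Put $c=2^{1-q}\kappa$. For a nonempty closed convex set $D$, apply (4) to $y\in D$ and $\pi(D)$. Their midpoint has norm at least $\|\pi(D)\|$, so
$$c\|y-\pi(D)\|^q\le\|y\|^q-\|\pi(D)\|^q.\tag{6}$$

Let $\widehat D=X$ if $0\in D$. Otherwise let $\widehat D$ be a closed half-space containing $D$ with $\pi(\widehat D)=\pi(D)$; it exists by Lemma 2.2(iii) with $u=0$. In a Hilbert space,
$$\widehat D=\{x:\langle\pi(D),x-\pi(D)\rangle\ge0\}.$$

We measure accuracy in the spirit of Goldstein [12], by allowing a small displacement of the point.

**Definition 4.1** A point $x\in X$ is an *$(r,\delta,R)$-solution* if:

(i) for each $z\in C$ with $\|z\|\le R$ there is $y\in C$ with $\|y-x\|\le r$ and $f(y,z)\ge-\delta$;

(ii) there are $p\in Y$ and $w\in\partial g(p)$ with $\max\{\|Ax-p\|,\|w\|\}\le(1+\|A\|)r$.

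Each stage is now divided into *runs*, and $a$ denotes the first index of the current run. To *start a new run* after iteration $k$ means to set $a=k+1$ and $E_{k+1}=X$.

**Algorithm 4.1** Take the parameters of Algorithm 3.1.

*Step 0.* Set $m=a=1$ and $D_1=E_1=X$.

*Step $k\ge1$.* Compute the points and the sets $H_k,G_k,F_k$ as in Algorithm 3.1. Put
$$D_{k+1}=\widehat D_a\cap\widehat D_k\cap H_k\cap G_k,\qquad x^{k+1}=\pi(D_{k+1}).$$
Apply the first rule that is applicable.

1. If $\|x^{k+1}-x^a\|>r_m$, start a new run in the same stage.
2. If $\widehat E_k\cap F_k$ has no point of norm at most $R_m$, output $\hat x^m=x^a$, increase $m$ by one, and start a new run.
3. Otherwise set $E_{k+1}=\widehat E_k\cap F_k$.

The two least-norm problems have at most four and two linear constraints, respectively.

**Theorem 4.1** *Suppose that (4) holds, that the selection $\eta$ is as in (A2), and that $M$ contains a point $x^*$ with $\|x^*\|\le\rho$. Put*
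$$L_m=1+2\sup\{\|\eta(y,\epsilon)\|:\ y\in C,\ \|y\|\le3\max\{\rho,R_m\},\ 0<\epsilon\le1\}.$$
*Then Algorithm 4.1 is well defined and has the following properties.*

(i) *The number of iterations in stage $m$ is at most*
$$\frac1c\Big(\frac{4L_m\rho R_m}{r_m\delta_m}\Big)^q+\Big(1+\frac{\rho^q}{c\,r_m^q}\Big)\Big(1+\frac1c\Big(\frac{4L_mR_m}{\delta_m}\Big)^q\Big).\tag{7}$$

(ii) *If $R_m\ge\rho$, then $\hat x^m$ is an $(11r_m,2\delta_m,R_m)$-solution.*

(iii) *If (A4) holds and $S\subseteq M$, then $\{x^k\}$ converges strongly to the unique point of least norm in $S$.*

*Proof* Lemma 3.1 applies unchanged. By induction $M\subseteq D_k$, so $D_k\neq\emptyset$ and $\|x^k\|\le\rho$. Since $x^{k+1}\in\widehat D_k\cap\widehat D_a$, (6) gives
$$c\|x^{k+1}-x^i\|^q\le\|x^{k+1}\|^q-\|x^i\|^q\qquad(i=k\text{ and }i=a).\tag{8}$$
In particular, $\|x^k\|$ is nondecreasing. In (i) and (ii) we drop the subscript $m$.

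(i) We have $\|u^k\|\le\max\{\rho,R\}$ and $\|y^k\|\le\|u^k\|+\|u^k-x^*\|$. Hence $\|\xi^k\|\le L$.

By (8) with $i=a$, each run ended by rule 1 raises $\|x^a\|^q$ by more than $cr^q$. The stage therefore has at most $1+\rho^q/(cr^q)$ runs.

Every iteration except the last of its run uses rule 3. For such an iteration, Lemma 3.1(iv) gives
$$\|x^{k+1}-x^k\|\ge\frac{t\delta}{4L}\qquad\text{or}\qquad\|z^{k+1}-z^k\|\ge\frac\delta{4L}.$$
By (8), the first alternative occurs at most $c^{-1}(4L\rho/(t\delta))^q$ times in the stage. Under rule 3 we have $z^{k+1}\in\widehat E_k$ and $\|z^{k+1}\|\le R$. By (6), the second alternative occurs at most $c^{-1}(4LR/\delta)^q$ times per run. Adding these counts and one last iteration per run gives (7).

(ii) Let $a,\dots,k$ be the last run of the stage. By induction,
$$F_a\cap\dots\cap F_k\subseteq\widehat E_k\cap F_k.$$
So each $z\in C$ with $\|z\|\le R$ lies outside some $F_i$ with $a\le i\le k$. By Lemma 3.1(i),
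$$f(y^i,z)>d_i-2\delta.\tag{9}$$

Rule 1 was not applied in this run, so $\|x^i-x^a\|\le r$ for $a\le i\le k+1$. Since $\|u^i-x^i\|\le t(R+\rho)\le2r$, we get $\|u^i-x^a\|\le3r$ for $a\le i\le k$.

Taking $z=x^*$ in (9) gives an index $i_0$ with $d_{i_0}<2\delta\le2r$. The distance to $C$ is 1-Lipschitz, so $d_i\le8r$ throughout the run. Thus $\|y^i-x^a\|\le11r$, and (9) gives Definition 4.1(i). Lemma 3.1(iii) at the index $a$ gives Definition 4.1(ii).

(iii) Let $\bar x$ be the weak limit of a subsequence of $\{\hat x^m\}$, and work along that subsequence. For $z\in C$, part (ii) gives $y_m\in C$ with $y_m\rightharpoonup\bar x$ and $f(y_m,z)\ge-2\delta_m$ for large $m$. Hence $\bar x\in C$, and $f(\bar x,z)\ge0$ by (A4).

Part (ii) also gives $p_m\rightharpoonup A\bar x$ and $w_m\in\partial g(p_m)$ with $\|w_m\|\to0$. As $g$ is weakly lower semicontinuous, $A\bar x\in\operatorname{argmin}g$. Thus $\bar x\in S$.

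Every $x\in S$ lies in $M$, hence in every $D_k$. By (6),
$$c\|x-x^k\|^q\le\|x\|^q-\|x^k\|^q.$$
Since $\lim\|x^k\|\ge\|\bar x\|$, the choice $x=\bar x$ yields $x^k\to\bar x$. Passing to the limit for any other $x\in S$ yields $\|x\|>\|\bar x\|$. □

*Remark 4.1* In Hilbert spaces, Theorem 4.1(iii) gives the conclusion asserted in [9, Theorem 3.1], for a different algorithm and without paramonotonicity. Each iteration makes the same calls to $P_C$, $\eta$, $\operatorname{prox}_g$, $A$ and $A^*$ as (1), and only a fixed number of vectors is stored.

## 5 Necessity of the assumptions on the set and the space

Throughout this section $g=0$ and $f$ is defined on $X\times X$. An algorithm knows $X$ and $C$, and learns about $f$ through a *local oracle*. At a query $y\in X$, the oracle returns the germ of $f$ at $(y,y)$. When $f(y,\cdot)$ is convex and Lipschitz, this germ determines its subdifferential at $y$, and hence a subgradient selection.

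A *deterministic algorithm* is any rule that produces an output $x^k\in X$ and a query $y^k\in X$ from the first $k-1$ answers. Its computation and storage are unrestricted. A *randomized algorithm* may also use a random seed. We require only that, on each instance, its outputs and queries be Borel random variables.

### 5.1 The case when $C$ is not boundedly weakly compact

Call $\varphi:X\to[0,\infty)$ *admissible* if it is convex, 1-Lipschitz, and vanishes somewhere on $C$. Then
$$f(x,y)=\varphi(y)-\varphi(x)$$
is monotone and satisfies (A1)–(A4), and $S=\{x\in C:\varphi(x)=0\}\neq\emptyset$. Here we even let the oracle return the germ of $\varphi$ at the query.

**Theorem 5.1** *Suppose that $C$ is not boundedly weakly compact. For every randomized algorithm there are an admissible $\varphi$ and a closed half-space $\Pi$ at positive distance from $S$ such that, with probability at least $1/3$, infinitely many outputs lie in $\Pi$. For a deterministic algorithm this happens with certainty.*

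*Proof* Take $\theta$, $e_k$ and $\phi_n$ from Lemma 2.4(i), and let $Z\subseteq C$ be the closed convex hull of $\{e_k\}$. By (3) and the boundedness of $\{\phi_n\}$,
$$\phi_n(x)\ge0\quad\text{and}\quad\lim_{n\to\infty}\phi_n(x)=0\qquad(x\in Z).\tag{10}$$

Since $e_1\ne e_2$, there is a continuous affine function $\psi$ with $\psi(e_1)=-1$ and $\psi(e_2)=1$. Put
$$B=1+\sup_Z|\psi|,\qquad\lambda=\frac1{2B},\qquad\gamma=\frac{\lambda\theta}3,\qquad h_\pm=\frac1B\max\Big\{\frac12\mp\psi,\,0\Big\}.$$
The functions $h_\pm$ are nonnegative, convex and Lipschitz, and are at most $1$ on $Z$. Moreover, $h_\pm(x)=0$ exactly when $\pm\psi(x)\ge1/2$.

*Claim 1. Let $n_1<n_2<\cdots$, and let $\alpha_k\in[0,1]$ tend to $0$. For either sign there is $x\in Z$ with $h_\pm(x)=0$ and $\phi_{n_k}(x)\ge3\gamma\alpha_k$ for all $k$.*

Replacing $\alpha_k$ by $\sup_{i\ge k}\alpha_i$, we may assume that the sequence is nonincreasing. The point
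$$v=(1-\alpha_1)e_1+\sum_{i\ge1}(\alpha_i-\alpha_{i+1})e_{n_i}$$
lies in $Z$, and $\phi_{n_k}(v)\ge\theta\alpha_k$. Take $x=(1-\lambda)e_2+\lambda v$ for the sign $+$, and $x=(1-\lambda)e_1+\lambda v$ for the sign $-$. Then $\pm\psi(x)\ge1-\lambda B=1/2$ and $\phi_{n_k}(x)\ge\lambda\theta\alpha_k$, as claimed.

*Construction.* Put $\varphi_0=\operatorname{dist}(\cdot,Z)$ and $n_0=0$. Given $\varphi_{k-1}$, let $x^k$ and $y^k$ be the $k$th output and query of the algorithm when it is run on $\varphi_{k-1}$. Define
$$s_k=\begin{cases}1&\text{if }\Pr(\psi(x^k)>0)\ge1/2,\\0&\text{otherwise,}\end{cases}\qquad j_k=s_1+\dots+s_k.$$
By (10), we can choose $n_k>n_{k-1}$ with
$$\Pr\big(y^k\in Z\text{ and }\phi_{n_k}(y^k)\ge\gamma2^{-k}\big)<2^{-k}/6.\tag{11}$$
Set
$$\ell_k=\gamma\big(2^{-k}+2^{-j_k}h_++s_kh_-\big)-\phi_{n_k},\qquad\varphi_k=\max\{\varphi_{k-1},\sigma_k\ell_k\}.$$
Here $\sigma_k>0$ is so small that $\sigma_k\ell_k$ is 1-Lipschitz and $\sigma_k\ell_k\le\beta_i$ on $U_i$ for all $i<k$. The numbers $\beta_i>0$ and bounded sets $U_i$ come from earlier steps, as follows.

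Outside the event in (11), either $\varphi_0(y^k)>0$ or $\ell_k(y^k)>0$, so $\varphi_k(y^k)>0$. Hence there are $\beta_k,b_k>0$ such that the open set
$$U_k=\{y:\varphi_k(y)>\beta_k,\ \|y\|<b_k\}$$
satisfies $\Pr(y^k\in U_k)>1-2^{-k}/6$.

Each $\varphi_k$ is admissible, by Claim 1 with $\alpha_i=1$ for $i\le k$ and $\alpha_i=0$ afterwards. Put $\varphi=\sup_k\varphi_k$. Its zero set is
$$S=\{x\in Z:\ell_k(x)\le0\text{ for all }k\}.$$

*Claim 2. $S\neq\emptyset$, and there is a closed half-space $\Pi$ at positive distance from $S$ with $\Pr(x^k\in\Pi)\ge1/2$ for infinitely many $k$.*

Case 1: $s_k=0$ for all large $k$. Claim 1 with the sign $+$ and $\alpha_k=(2^{-k}+s_k)/3$ gives a point of $S$. The sequence $j_k$ is eventually a constant $j$. So every $x\in S$ satisfies, for large $k$,
$$\gamma2^{-j}h_+(x)\le\phi_{n_k}(x)\to0.$$
Thus $\psi\ge1/2$ on $S$. Take $\Pi=\{\psi\le0\}$.

Case 2: $s_k=1$ for infinitely many $k$. Now $j_k\to\infty$. Claim 1 with the sign $-$ and $\alpha_k=(2^{-k}+2^{-j_k})/3$ gives a point of $S$. Along the indices with $s_k=1$, every $x\in S$ satisfies
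$$\gamma h_-(x)\le\phi_{n_k}(x)\to0.$$
Thus $\psi\le-1/2$ on $S$. Take $\Pi=\{\psi\ge0\}$.

This proves Claim 2. In particular, $\varphi$ is a supremum of convex 1-Lipschitz functions and has a zero in $C$, so it is finite and admissible.

*Claim 3. On the event $\Omega=\{y^k\in U_k\text{ for all }k\}$, the run on $\varphi$ has outputs $x^k$ and queries $y^k$.*

By the choice of the $\sigma_l$, the functions $\varphi$ and $\varphi_l$, $l\ge k$, all agree on the open set $U_k$. We show by induction that the runs on $\varphi$ and on $\varphi_l$, $l\ge k-1$, all begin with $(x^1,y^1),\dots,(x^k,y^k)$. This is clear for $k=1$. If it holds for $k$, the runs on $\varphi$ and on $\varphi_l$, $l\ge k$, receive the same first $k$ answers, since $y^i\in U_i$. Their next output and query therefore equal those of the run on $\varphi_k$, namely $(x^{k+1},y^{k+1})$.

Finally, $\Pr(\Omega)\ge5/6$. By Claim 2 and Fatou's lemma, $x^k\in\Pi$ infinitely often with probability at least $1/2$. Both events occur together with probability at least $1/3$. For a deterministic algorithm every probability is $0$ or $1$. □

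**Corollary 5.1** *For a nonempty closed convex subset $C$ of a Banach space, the following are equivalent.*

(i) *$C$ is boundedly weakly compact.*

(ii) *Some deterministic algorithm, accessing $f$ only through a subgradient selection, converges strongly to a solution of Problem 1.1 for all data satisfying (B1)–(B3).*

(iii) *Some randomized algorithm with a local oracle has the following property for every admissible $\varphi$: almost surely, its outputs converge weakly to a point of $S$ or satisfy $\operatorname{dist}(x^k,S)\to0$.*

*For $C=X$, each statement is equivalent to reflexivity of $X$.*

*Proof* Corollary 3.1 gives (i)⇒(ii). Feeding that algorithm subgradients read from the germs gives (ii)⇒(iii). Theorem 5.1 gives (iii)⇒(i). □

### 5.2 The case when a uniform bound is required

Now let $C=X$. Let $\mathcal F$ be the class of bifunctions that satisfy (A1)–(A4), are 1-Lipschitz in the second variable, and have an equilibrium in the closed unit ball. Let $N_X(r,\delta)$ be the least $N$ such that some deterministic algorithm returns an $(r,\delta,1)$-solution for every $f\in\mathcal F$ after at most $N$ local queries. Put $N_X(r,\delta)=\infty$ if there is no such $N$.

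**Lemma 5.1** *Let $y^1,\dots,y^n\in X$ be distinct, let $\hat x\in X$, and let $\eta^1,\dots,\eta^n\in X^*$ and $x^*,z\in X$ have norm at most $1$. Suppose that:*

(i) *$\langle\eta^i,x^*-y^i\rangle<0$ for all $i$;*

(ii) *$\langle\eta^i,z-y^i\rangle<-\delta$ whenever $\|y^i-\hat x\|\le r$;*

(iii) *$\|\hat x-x^*\|>\|z-x^*\|+r+\delta$.*

*Then there is $f\in\mathcal F$, with $f(x,y)=\langle\eta^i,y-x\rangle$ for $x$ near $y^i$, for which $\hat x$ is not an $(r,\delta,1)$-solution.*

*Proof* Let $W$ be the closed ball with centre $\hat x$ and radius $r$; it is weakly closed. Choose pairwise disjoint weakly open sets $V_i\ni y^i$ on which $\langle\eta^i,x^*-x\rangle<0$. Shrink them so that $V_i\cap W=\emptyset$ if $y^i\notin W$, and so that $\langle\eta^i,z-x\rangle<-\delta$ on $V_i$ if $y^i\in W$.

The weak topology is completely regular. So there are weakly continuous $\omega_i:X\to[0,1]$ that equal $1$ near $y^i$ and vanish outside $V_i$. Put $\omega_0=1-\sum_{i\ge1}\omega_i$ and
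$$f(x,y)=\omega_0(x)\big(\|y-x^*\|-\|x-x^*\|\big)+\sum_{i=1}^n\omega_i(x)\langle\eta^i,y-x\rangle.$$

Each $f(x,\cdot)$ is convex and 1-Lipschitz, so (A1) and (A2) hold. Assumption (A4) holds because $\omega_0\ge0$ is weakly continuous and the norm is weakly lower semicontinuous.

Since $x^*$ lies in no $V_i$, we have $f(x^*,y)=\|y-x^*\|$. Also $f(x,x^*)<0$ for $x\neq x^*$. Thus $x^*$ is the only equilibrium, and (A3) holds.

For $x\in W$, the value $f(x,z)$ is a convex combination of numbers less than $-\delta$, by (iii) and the choice of the $V_i$. So Definition 4.1(i) fails at $\hat x$. □

**Theorem 5.2**

(i) *If $X$ is superreflexive, there are $q\ge2$ and $c_X>0$ such that $N_X(r,\delta)\le c_X(r\delta)^{-q}$ for $0<\delta\le r\le1$.*

(ii) *If $X$ is not superreflexive, then $N_X(1/8,1/8)=\infty$.*

(iii) *For $2\le q<\infty$ there is $c_q>0$ such that, for $0<\delta\le r\le1/12$,*
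$$\tfrac12(192\,r\delta)^{-q}<N_{\ell_q}(r,\delta)\le c_q(r\delta)^{-q}.$$

*Proof* (i) By Lemma 2.5 there is a norm $|\cdot|$ satisfying (4) with $\|\cdot\|\le|\cdot|\le\Gamma\|\cdot\|$. Run the first stage of Algorithm 4.1 in this norm with
$$R_1=\Gamma,\qquad r_1=r/11,\qquad\delta_1=\delta/11.$$
Theorem 4.1 applies with $\rho=\Gamma$ and $L_1\le3$. The output is an $(r,\delta,1)$-solution in the original norm, and (7) gives the bound. With Clarkson's inequality, this also proves the upper bound in (iii).

For the lower bounds, fix an algorithm making at most $N$ queries. To *answer $\eta$* means to return the germ of $(x,y)\mapsto\langle\eta,y-x\rangle$. Repeated queries receive their earlier answers. It suffices to verify the hypotheses of Lemma 5.1 for the final output $\hat x$.

(ii) Take the system of Lemma 2.4(ii) of length $2^{N+1}$. Maintain an interval $I$ of indices, initially all of them. At a new query $y$, let $i$ be the first index of the upper half of $I$.

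- If $\phi_i(y)\ge3/8$, answer $\phi_i$ and keep the lower half.
- Otherwise answer $-\phi_i$ and keep the upper half.

The answer $\eta$ satisfies $\langle\eta,e_j-y\rangle\le-3/8$ for every remaining $j$. Halve $I$ once more by applying the same rule to $\hat x$. For a remaining index $j$, put $x^*=z=e_j$. Then $\|\hat x-x^*\|\ge3/8$, and Lemma 5.1 applies with $r=\delta=1/8$. As $N$ was arbitrary, (ii) follows.

(iii) Suppose that $N\le\frac12(192r\delta)^{-q}$. Put $n_0=\lfloor(4\delta)^{-q}\rfloor\ge\frac12(4\delta)^{-q}$, so that $N/n_0\le(48r)^{-q}$. Choose $0<\gamma\le r$ with $\gamma N^{1/q}\le1/8$. Let $e_j$ and $e_j^*$ now denote the unit vectors and coordinate functionals of $\ell_q$.

We define $x^*$ while answering, and label some queries as *centres* or as *ordinary*. At a new query $y$, proceed as follows.

- If $y$ is within $4r$ of an earlier centre, repeat the answer given at one such centre, and give $y$ no label.
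- Otherwise choose an unused coordinate $j$ with $|y_j|<\gamma$, and answer $-e_j^*$. If at least $n_0$ earlier ordinary queries lie within $2r$ of $y$, call $y$ a centre and set $x_j^*=6r$. If not, call $y$ ordinary and set $x_j^*=\gamma$.

At the end, choose an unused coordinate $j_0$ with $|\hat x_{j_0}|<\gamma$ and set $x^*_{j_0}=1/2$. All other coordinates of $x^*$ are zero.

Distinct centres are more than $4r$ apart, so the closed balls of radius $2r$ around them are disjoint. There are therefore at most $N/n_0$ centres, and
$$\|x^*\|\le\tfrac12+\gamma N^{1/q}+6r(N/n_0)^{1/q}\le\tfrac34.$$

At most $n_0$ ordinary queries lie within $r$ of $\hat x$, since the last of them has all the others within $2r$. Let $J$ be the set of coordinates used for these queries, and put $z=x^*+\delta\sum_{j\in J}e_j$. Then $\|z-x^*\|\le1/4$ and $\|z\|\le1$.

If $y$ was answered by $\eta=-e_j^*$, then $\langle\eta,x^*-y\rangle=y_j-x_j^*$. This number is negative for an ordinary query. For any other query it is less than $4r+\gamma-6r\le-\delta$. Together with the definition of $z$, this gives conditions (i) and (ii) of Lemma 5.1. Condition (iii) follows from
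$$\|\hat x-x^*\|>\tfrac12-r\ge\tfrac14+2r\ge\|z-x^*\|+r+\delta.$$
This completes the proof. □

## 6 Conclusions

Under (B1)–(B3), Problem 1.1 admits a strongly convergent subgradient algorithm exactly when $C$ is boundedly weakly compact. On other sets, neither randomization nor a retreat to weak convergence helps. On the class $\mathcal F$, uniform deterministic complexity bounds exist exactly in superreflexive spaces.

Algorithm 3.1 retains all the cuts defining $D_k$, and the renorming in Corollary 3.1 need not be explicit. Both algorithms assume exact projections and least-norm points. Our complexity bounds count oracle calls, not arithmetic operations.
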